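# The Optimal Communication Radius for ℓ1-Regularized Graph Signal Recovery with Spline Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ℓ1 penalty on the highpass component of a graph signal preserves discontinuities during recovery. We determine, up to logarithmic factors, how far vertices must communicate to compute the recovered signal. We consider spline filters of every order n ≥ 1, a quadratic temporal penalty of fixed positive weight, and unweighted graphs of polynomial growth with integer dimension d ≥ 2 and a sufficiently large fixed density bound. With communication radius r, the optimal worst-case root mean square distance to the centralized solution is $r^{-\gamma}$ up to logarithms, for an explicit exponent γ(n,d) > 1. For example, γ(2,2) = 8/5, and γ = 4n²/(4n²−2n+1) when d ≥ 4n. One quadratic program at each vertex attains this rate, whereas accelerated first-order methods guarantee 1/r. The matching lower bound holds for all local algorithms. On Cayley graphs of finite abelian groups satisfying the same growth bound, the optimal exponent is 2n. Communication is measured in hops, with no restriction on message size or local computation.**

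Keywords: Graph signal recovery, Distributed algorithm, Graph trend filtering, Beurling dimension, Lower bound.

## I. Introduction

A sensor network that has lost some readings can estimate them by solving a regularized least squares problem on its graph. In a large network, each vertex should compute its estimate from nearby data. The basic question is how the attainable accuracy depends on the communication radius.

Jiang, Tay, Sun and Ouyang [1] studied this question for time-varying signals. For an ℓ2 penalty, they patched together solutions on overlapping neighborhoods and proved that the error decays exponentially with the radius. For an ℓ1 penalty, they placed this solver inside the alternating direction method of multipliers. The resulting algorithm, DAMRA, has no convergence guarantee in [1]. It averaged 278 iterations in an experiment where the ℓ2 algorithm needed four. This paper determines what distributed algorithms can achieve for the ℓ1 problem.

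### A. Notation

Signals are real functions on the vertices, and products of signals are pointwise. We write $\mu(X)$ for the cardinality of $X$, $1_X$ for its indicator, and $e_i$ for the unit vector at $i$.

Positive constants $c,C$ depend only on the parameters $n,d,D,\alpha,\beta$ introduced below, and $\asymp$ denotes equality up to such constants. The proofs use a large parameter $w$, and $A\lesssim B$ means $A\le C(\log w)^C B$.

### B. Problem statement and related work

Fix $\alpha,\beta>0$ and an integer $n\ge1$. At each time instant, the formulation of [1] computes

$$\tilde x=\arg\min_x\ \tfrac12\|1_{\mathcal M}(x-b)\|_2^2+\alpha\|Hx\|_1+\beta\|x-x_{\rm pr}\|_2^2,\qquad H=(\tfrac12L^{\rm rw})^n. \tag{I.1}$$

Here $\mathcal M$ is the set of uncorrupted vertices, $b$ is the measurement, $x_{\rm pr}$ is the prediction from earlier snapshots, and $L^{\rm rw}$ is the random-walk Laplacian. On regular graphs, the penalty is a multiple of the graph trend filtering penalty of order $2n-1$ [2].

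Exponential locality is known for well-conditioned linear systems [3] and for smooth problems satisfying uniform regularity conditions [4]–[6]. These conditions do not cover (I.1). Its objective is nonsmooth, and its dual is not strongly convex.

Accelerated primal-dual and dual gradient methods [7], [8] solve (I.1) with root mean square error $O(1/r)$ in $r$ rounds. This is the best previous size-independent guarantee known to us. The order $1/r$ is optimal for first-order methods on strongly convex problems with a general constraint matrix [9]. A related lower bound holds for message passing in total variation minimization on chains [10].

The closest work on overlapping decompositions is by Park. For dual total variation minimization, [11] proves linear convergence down to an energy error of order (overlap)$^{-2}$. Fourth-order variational inequalities are treated in [12]. Both papers use partitions of unity on Euclidean domains. Irregular graphs need not have comparably smooth partitions of unity, and we show that the optimal rate on such graphs is different.

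### C. Main contributions

1) We give a local algorithm with error $r^{-\gamma}$, up to logarithms, on unweighted graphs of polynomial growth. The exponent exceeds one for every filter order and every integer dimension $d\ge2$.

2) We prove a matching lower bound for all local algorithms, provided the density bound exceeds a constant depending on $n$.

3) We show that the optimal exponent on abelian Cayley graphs is $2n$. Raising the filter order therefore improves locality on these graphs, while over the full growth class the exponent tends to one.

The algorithm combines the localization idea of [1] with Nesterov's smoothing [13]. Its analysis uses a commutator argument in the tradition of Combes and Thomas [14], and dyadic truncation in the manner of Maz'ya [15].

### D. Organization

Section II contains preliminaries, and Section III states the main theorem. Sections IV and V give the upper and lower bounds. Section VI treats examples, and Section VII concludes. The proofs are in the Appendix.

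## II. Preliminaries

### A. Graphs and filters

All graphs $\mathcal G=(V,E)$ are finite, connected, simple and unweighted, with $N\ge2$ vertices. Let $\rho$ be the geodesic distance, $B(i,r)$ the closed ball, and $X^t=\{i:\rho(i,X)\le t\}$. The class $\mathfrak G(d,D)$ consists of the graphs satisfying

$$\mu(B(i,r))\le D(r+1)^d\qquad(i\in V,\ r\ge0). \tag{II.1}$$

The parameters $d$ and $D$ play the roles of the Beurling dimension and density in [1]. Degrees are at most $2^dD$.

Put $m=2n$ and $S=\frac12L^{\rm rw}$, so that

$$Sf(i)=\frac1{2\deg i}\sum_{j\sim i}(f(i)-f(j)),\qquad H=S^n.$$

We use the inner product $\langle f,g\rangle=\sum_i\deg(i)f(i)g(i)$, with norm $\|\cdot\|$, and write $\|f\|_X=\|1_Xf\|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ remain unweighted. The operator $S$ is self-adjoint, has spectrum in $[0,1]$, and does not increase the maximum norm.

### B. Differences of graph signals

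Define

$$|\nabla f|(i)=\max_{j\sim i}|f(i)-f(j)|,\qquad |\nabla^{2l}f|=|S^lf|,\qquad |\nabla^{2l+1}f|=|\nabla S^lf|.$$

Since degrees are bounded, $\|\nabla^jf\|\asymp\|S^{j/2}f\|$. We need a local interpolation inequality.

**Lemma II.1.** For $X\subset V$ and integers $0\le j\le m\le t$,

$$\|\nabla^jf\|_X\le C\big(t^{-j}\|f\|_{X^t}+t^{m-j}\|Hf\|_{X^t}\big).$$

## III. Local Recovery of Graph Signals

### A. Local algorithms

**Definition III.1.** An algorithm is *$r$-local* if its output $\hat x(k)$ depends on $\mathcal M,b,x_{\rm pr}$ only through their restrictions to $B(k,r)$. It may know the whole graph.

Every algorithm using $r$ rounds of exchanges between neighbors is $r$-local. We measure its error against the centralized minimizer:

$$\mathrm{RMSE}=\|\hat x-\tilde x\|_2/\sqrt N.$$

The optimal worst-case error is

$$\varepsilon(r)=\sup_{\mathcal G\in\mathfrak G(d,D)}\ \inf_{r\text{-local}}\ \sup_{\mathcal M,b,x_{\rm pr}}\mathrm{RMSE}.$$

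### B. The optimal exponent

For an integer $d\ge2$, set

$$d'=\min(d,2m),\qquad \nu=\frac{(m-1)d'+m}{2m-1},$$

$$\theta=\begin{cases}3/2,&d=2\text{ and }n\ge2,\\ \min\{1,(m-1)/\nu\},&\text{otherwise},\end{cases}\qquad\gamma=\frac m{m-\theta}. \tag{III.1}$$

Thus $\theta=1$ for $3\le d\le4n-3$, and $\theta=(m-1)/\nu$ for $d\ge4n-2$. In every case $0<\theta<m-1$, so $1<\gamma<2n$.

**Theorem III.2.** Let $n\ge1$ and $d\ge2$ be integers, and let $\alpha,\beta>0$. There is a constant $D_0(n)$ such that, for every $D\ge D_0(n)$ and all sufficiently large $r$,

$$c\,r^{-\gamma}(\log r)^{-C}\le\varepsilon(r)\le C\,r^{-\gamma}(\log r)^C.$$

The radius needed for accuracy $\epsilon$ is therefore $\epsilon^{-1/\gamma}$, up to logarithms. The theorem follows from Theorems IV.1 and V.1.

## IV. A Distributed Algorithm with Optimal Radius

Put

$$a=\frac{1_{\mathcal M}+2\beta}{\deg},\qquad y=\frac{1_{\mathcal M}b+2\beta x_{\rm pr}}{\deg},\qquad\mathcal P=\{p:|p(i)|\le\alpha/\deg i\}.$$

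Up to an additive constant, the objective of (I.1) is $\frac12\langle ax,x\rangle-\langle y,x\rangle+\max_{p\in\mathcal P}\langle p,Hx\rangle$. Its regularized dual is

$$\min_{p\in\mathcal P}\ \tfrac12\langle a^{-1}(y-Hp),y-Hp\rangle+\tfrac\eta2\|p\|^2. \tag{IV.1}$$

For $\eta=0$, every minimizer satisfies $\tilde x=a^{-1}(y-Hp)$.

**Algorithm IV.1** Local Dual Recovery, with parameters $r\ge n$ and $\eta>0$

At each vertex $k$:

1. Collect the data, edges and degrees in $B(k,r)$.
2. Minimize (IV.1) over those $p\in\mathcal P$ supported in $B(k,r-n)$.
3. Output $\hat x(k)=(y-Hp)(k)/a(k)$.

Terms outside $B(k,r)$ are constant in Step 2, so the algorithm is $r$-local.

**Theorem IV.1.** Fix integers $n\ge1$, $d\ge2$ and numbers $D,\alpha,\beta>0$. For every sufficiently large $r$ there is an $\eta>0$, depending only on $r$ and these parameters, for which Algorithm IV.1 satisfies

$$\mathrm{RMSE}\le Cr^{-\gamma}(\log r)^C$$

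on every graph in $\mathfrak G(d,D)$ and for all $\mathcal M,b,x_{\rm pr}$.

The proof follows the dual solution as its exterior values change. The derivative solves a linear equation, except at vertices held fixed by the constraints.

Let $\eta=w^{-2m}$. For a signal $q$, define

$$U=w^ma^{-1}Hq,\qquad\mathcal E(X)=\|q\|_X^2+\|U\|_X^2.$$

Call $q$ a *pinned solution* on $\Omega\subset V$ if, at each $i\in\Omega$,

$$q(i)=0\quad\text{or}\quad HU(i)=-w^{-m}q(i). \tag{IV.2}$$

The main estimate is uniform over all possible zero sets of $q$.

**Proposition IV.2.** For every sufficiently large power of two $w$, there is a positive integer $R\lesssim w^{m-\theta}$ with the following property. If $\mathcal G\in\mathfrak G(d,D)$, $r_0\ge0$ is an integer with $r_0+R\le w^m$, and $q$ is a pinned solution on $\Omega=B(k,r_0+R)$, then

$$\mathcal E(B(k,r_0))\le\tfrac12\mathcal E(\Omega).$$

**Remark IV.3.** Each local program has $O(r^d)$ variables, so the total work is linear in $N$ at fixed accuracy. The improvement over [7], [8] concerns communication rounds. We do not claim an improvement in arithmetic cost or message size.

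**Remark IV.4.** The bound extends to a sequence of snapshots. Subtracting the optimality conditions for two predictions gives

$$2\beta\|\tilde x-\tilde x'\|_2^2\le2\beta(x_{\rm pr}-x_{\rm pr}')^T(\tilde x-\tilde x'),$$

so $x_{\rm pr}\mapsto\tilde x$ is nonexpansive. Suppose that the prediction is $\sum_lC_lx_{t-l}$ with $\sum_l\|C_l\|_2\le\varkappa<1$, and that the local and centralized recursions start from the same snapshot. By induction, their RMSE at every time is at most $(1-\varkappa)^{-1}$ times the bound in Theorem IV.1. Communication used to form the prediction is counted separately.

## V. Lower Bounds for All Local Algorithms

Throughout this section, $\mathcal M=V$ and $x_{\rm pr}=0$.

**Theorem V.1.** Fix integers $n\ge1$, $d\ge2$ and numbers $\alpha,\beta>0$. For every sufficiently large $r$, there are a regular graph in $\mathfrak G(d,D_0(n))$ and two measurements with $\|b\|_\infty\le2\alpha$ such that every $r$-local algorithm has

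$$\mathrm{RMSE}\ge c\,r^{-\gamma}(\log r)^{-C}$$

for at least one of them.

The two measurements come from the following lemma.

**Lemma V.2.** On a regular graph, suppose that $\|q\|_\infty\le\alpha$, $(1+2\beta)\|u\|_\infty\le\alpha$, and

$$q\,Hu=0\ \text{ on }V,\qquad(1+2\beta)u+Hq=0\ \text{ on }X^r.$$

Then there are two measurements bounded by $2\alpha$ such that every $r$-local algorithm has $\mathrm{RMSE}\ge\|1_Xu\|_2/(2\sqrt N)$ for one of them.

We now construct the graphs. Choose a connected graph $F$, the *core*, with two *terminals* $o_0,o_1$, which may coincide. Take copies $F_k$, $k\in\mathbb Z_K$, where $K$ is a positive multiple of 8. Join the copies of $o_{k\bmod2}$ in $F_k$ and $F_{k+1}$ by $n$ paths of lengths $2,4,\dots,2n$. These paths form *junction* $k$, and the resulting graph is the *chain*.

Let $L$ be the combinatorial Laplacian of the chain, and let $Z$ be the set of midpoints of the junction paths. Removing $Z$ leaves $K$ identical *cells*. Let $M$ be the number of vertices in a cell, and let $\Lambda$ be the principal submatrix of $L$ on one cell. Define

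$$\mathcal R=\max_i\Lambda^{-1}(i,i),\qquad G_\pm=\|\Lambda^{-n}(e_{o_0}\pm e_{o_1})\|_2.$$

Our chains have maximum degree at most $9n$. To obtain a regular graph, replace each vertex $i$ by $24n$ copies and join equally numbered copies of adjacent vertices. Then place a connected $(12n-\deg i)$-regular circulant graph on the copies of $i$. Call the result the *regular lift*. On signals that are constant across copies, $H$ acts as $(24n)^{-n}L^n$.

**Proposition V.3.** There is a $c>0$ with the following property. If the chain has maximum degree at most $9n$, and

$$K\le\frac{c\,G_+}{1+G_-},\qquad r+n<\frac K4\big(\rho_F(o_0,o_1)+2\big),$$

then every $r$-local algorithm on the regular lift has $\mathrm{RMSE}\ge c(M\mathcal R)^{-n}$ for one of two measurements bounded by $2\alpha$.

A dual signal that vanishes on $Z$ can alternate in sign from cell to cell at very little cost. The junctions make any change in its amplitude expensive. A perturbation therefore travels through many cells. Table I lists the cores that make this effect strongest.

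**TABLE I:** Cores used in Theorem V.1.

| Case | Range | Core | Terminals |
|---|---|---|---|
| (a) | $d=2,\ n\ge2$ | Path on $w$ vertices | Both at one endpoint |
| (b) | $3\le d\le4n-3$ | Torus $\mathbb Z_w^2$ | Both at one vertex |
| (c) | $d\ge4n-2$ | Torus $\mathbb Z_{2\ell}^{d'}$ with paths of length $h=\lceil\ell^{(2m-d')/(2m-1)}\rceil$ attached at two antipodal vertices | The free ends of the two paths |

**Remark V.4.** With zero initialization, a fixed subgraph radius and a bounded number of inner iterations, $k$ iterations of DAMRA form an $O(k)$-local algorithm. By Theorem V.1, it cannot converge exponentially with constants uniform over $\mathfrak G(d,D_0(n))$. The same holds for every iteration of bounded range.

## VI. Examples

### A. Circulant graphs and periodic grids

These are Cayley graphs of finite abelian groups. Their translation structure gives a faster rate.

**Theorem VI.1.** On Cayley graphs of finite abelian groups in $\mathfrak G(d,D)$, Theorem IV.1 holds with $2n$ in place of $\gamma$. Conversely, for $r\ge n$, every $r$-local algorithm on the cycle with $8r$ vertices has $\mathrm{RMSE}\ge cr^{-2n}$ for some measurement bounded by $2\alpha$.

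### B. Filters of orders one and two

Table II evaluates the exponents. The experiments in [1] use $n=2$ and include circulant graphs and sensor graphs of Beurling dimension two. The exponents of the corresponding classes are $4$ and $8/5$. These are worst-case values, and individual datasets may be easier.

**TABLE II:** Optimal exponents.

| | Abelian Cayley | $d=2$ | $d=3$ | $d=4,5$ | $d=6$ | $d=7$ | $d\ge8$ |
|---|---|---|---|---|---|---|---|
| $n=1$ | 2 | 8/5 | 10/7 | 4/3 | 4/3 | 4/3 | 4/3 |
| $n=2$ | 4 | 8/5 | 4/3 | 4/3 | 88/67 | 100/79 | 16/13 |

## VII. Conclusions

We have determined the optimal communication exponent of (I.1), with $\beta>0$, for every spline order on unweighted graphs of integer growth dimension $d\ge2$ and sufficiently large density bound. One local dual solve attains it. The exact logarithmic factors remain open, as does the question of whether messages of bounded size suffice.

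## VIII. Appendix

### A. Proof of Lemma II.1

For an integer $h\ge1$, let $\Pi_h$ be the polynomial of degree $h-1$ defined by $\Pi_h(\sin^2\vartheta)=\sin^2(h\vartheta)/(h\sin\vartheta)^2$. On $[0,1]$,

$$0\le\Pi_h(\lambda)\le\min\{1,(h^2\lambda)^{-1}\},\qquad1-\Pi_h(\lambda)\le h^2\lambda. \tag{VIII.1}$$

The last bound follows from Markov's polynomial inequality.

Take $h=1+\lfloor(t-m)/n^2\rfloor$, and put $\Psi_1=1-(1-\Pi_h^n)^n$ and $\Psi_2=(1-\Psi_1)/\lambda^n$. Both are polynomials of degree at most $t-m$. By (VIII.1),

$$\lambda^{j/2}|\Psi_1|\le Ct^{-j},\qquad\lambda^{j/2}|\Psi_2|\le Ct^{m-j}.$$

Now $f=\Psi_1(S)f+\Psi_2(S)Hf$. When evaluating $\nabla^j$ on $X$, we may replace $f$ and $Hf$ on the right by their restrictions to $X^t$. The spectral theorem gives the result. ∎

### B. Proof of Theorem IV.1

We assume Proposition IV.2, which is proved in the next subsection.

*Regularization error.* Let $p^\eta$ solve (IV.1), and put $x^\eta=a^{-1}(y-Hp^\eta)$. Optimality gives $\langle\eta p^\eta-Hx^\eta,p-p^\eta\rangle\ge0$ for $p\in\mathcal P$. Use $p=p^0$, and add the corresponding inequality for $\eta=0$ with $p=p^\eta$. This yields

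$$2\beta\|x^\eta-\tilde x\|_2^2\le\eta\langle p^\eta,p^0-p^\eta\rangle\le\eta\alpha^2N/4.$$

Thus $x^\eta$ has RMSE at most $Cw^{-m}$.

*Localization error.* Fix $k$ and write $B=B(k,r-n)$. For $0\le\tau\le1$, let $p(\tau)$ minimize (IV.1) subject to $p=\tau p^\eta$ outside $B$. Then $p(0)$ is the local solution and $p(1)=p^\eta$.

This path is continuous and piecewise affine, since each of the finitely many active sets is valid on a closed interval, where the unique solution is affine. Let $q=p'(\tau)$ inside one affine piece. If $i\in B$ and $q(i)\ne0$, the constraint at $i$ is inactive. Differentiating the optimality equation gives $(Ha^{-1}Hq+\eta q)(i)=0$. Hence $q$ is a pinned solution on $B$.

The same equations show that $q$ minimizes $\langle a^{-1}Hq,Hq\rangle+\eta\|q\|^2$ with respect to its nonzero coordinates in $B$. Compare it with $1_{V\setminus B}q$, which is bounded by $\alpha$. The two signals and their images under $H$ agree outside $B(k,r)$. Therefore

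$$\mathcal E(B(k,r))\le Cw^{2m}r^d.$$

Choose the largest power of two $w$ with $C_1R\log w\le r-n$, where $C_1$ is a large constant. For large $r$ we have $r\lesssim w^{m-\theta}$ and $w\le r\le w^m$. Applying Proposition IV.2 a total of $\lfloor C_1\log w\rfloor$ times gives $|U(k)|\le1$.

The output at $k$ has derivative $-w^{-m}U(k)$ along the path. Hence $|\hat x(k)-x^\eta(k)|\le w^{-m}$. The total RMSE is at most $Cw^{-m}\lesssim r^{-\gamma}$. ∎

### C. Proof of Proposition IV.2

**Step 1: Reduction to a commutator estimate.**

Normalize $\mathcal E(\Omega)=1$. Let $R$ be $w^{m-\theta}(\log w)^{C_0}$, rounded up to a multiple of 8. The constant $C_0\ge2$ is chosen last, and no implicit constant below depends on it. In particular, $R\ge w\log^2w$. Set

$$W=B(k,r_0+R/2),\qquad\Omega'=W^{R/4},\qquad Z=\{q=0\},\qquad\delta=1+\rho(\cdot,Z).$$

For integers $0\le j\le m$ and $1\le t\le w$,

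$$\|\nabla^jq\|_{\Omega'}\le Cw^{-j},\qquad\|\nabla^jU\|_{\Omega'\cap\{\delta\ge t\}}\le Ct^{-j}. \tag{VIII.2}$$

The first bound is Lemma II.1 with radius $w$. For the second, use radius $t-2$ and the equation $HU=-w^{-m}q$ on $\Omega\setminus Z$. When $t<m+2$, boundedness of the difference operators suffices.

Write $[H,\psi]q=H(\psi q)-\psi Hq$. If $\psi$ is supported in $\Omega$, then (IV.2) gives

$$\langle[H,\psi]q,U\rangle=-w^{-m}\langle\psi,q^2+aU^2\rangle.$$

It therefore suffices to find $\psi\ge0$, supported in $\Omega$, such that

$$\psi\ge R/8\ \text{ on }B(k,r_0),\qquad|\langle[H,\psi]q,U\rangle|\lesssim w^{-\theta}. \tag{VIII.3}$$

Indeed, this gives $\mathcal E(B(k,r_0))\lesssim w^{m-\theta}/R$, which implies the proposition for large $C_0$.

We will use the identities

$$\langle[H,\psi]q,U\rangle=\sum_{l=0}^{n-1}\langle[S,\psi]S^lq,S^{n-1-l}U\rangle, \tag{VIII.4}$$

$$[S,\psi]f(i)=\frac1{2\deg i}\sum_{j\sim i}(\psi(i)-\psi(j))f(j). \tag{VIII.5}$$

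**Step 2: Decomposing a cutoff into scales.**

Let $\psi=(r_0+R/2-\rho(k,\cdot))_+$, and let $\ell\le w$ be a power of two. We construct a decomposition

$$\psi=\psi_*+\sum_t\psi_t,$$

where $t$ runs over the powers of two with $1\le t<\ell$. For every $Y\subset V$ we also construct a function $\psi_t^Y$. They have the following properties.

(i) All these functions are supported in $W^{Cw\log w}$.

(ii) We have $\psi_t^Y=\psi_t$ on $Y$, and $\psi_t^Y=0$ outside $Y^{Ct\log w}$.

(iii) We have $\|S^j\psi_t^Y\|_\infty\lesssim t^{1-2j}$ for $0\le j\le n$, and $\|S^j\psi_*\|_\infty\lesssim\ell^{1-2j}$ for $1\le j\le n$.

Taking $Y=V$ gives the corresponding bounds on $\psi_t$.

Let $P=I-S$ be the lazy random walk. The Carne–Varopoulos inequality [16] states that, for $s\ge1$,

$$P^s(i,j)\le2\sqrt{\deg j/\deg i}\;e^{-\rho(i,j)^2/(2s)}.$$

Put $\varrho_t=\lceil Ct\log w\rceil$, where $t\le w$. By (II.1), after $s\le4nt^2$ steps the walk is farther than $\varrho_t$ from its start with probability at most $w^{-m-3}$. Since $\psi$ is 1-Lipschitz, for these $s$,

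$$\|P^s\psi-\psi\|_\infty\lesssim t,\qquad|P^s\psi|\le Cw^{-m}\ \text{ outside }W^{\varrho_t}.$$

Define

$$A_t=t^{-2}\sum_{s=0}^{t^2-1}P^s,\qquad\Theta_t=\tfrac14\sum_{s=0}^3P^{st^2},\qquad f_t=(I-\Theta_t^n)\psi.$$

Then $A_1=I$, $A_{2t}=A_t\Theta_t$ and $\|f_t\|_\infty\lesssim t$. Start with

$$\psi_t=A_t^nf_t,\qquad\psi_*=A_\ell^n\psi,\qquad\psi_t^Y=A_t^n(1_{Y^{\varrho_t}}f_t).$$

The decomposition telescopes, and (iii) follows from $SA_t=t^{-2}(I-P^{t^2})$.

The tail estimate gives (i) and (ii) up to uniform errors $O(w^{-m})$. Enforce (ii) by redefining $\psi_t^Y$ on $Y$ and outside $Y^{2\varrho_t}$. Then multiply every function by the indicator of $W^{2\varrho_\ell}$. This preserves the decomposition. The changes are $O(w^{-m})$, so (iii) persists.

**Step 3: The exponent $\min\{1,(m-1)/\nu\}$.**

Put $g=S^{n-1}U$ and $\mathcal I(\xi,\phi)=\langle\xi S\phi,g\rangle$. By (VIII.5), we have $|[S,\psi]q-qS\psi|\le|\nabla q|$. The terms with $l\ge1$ in (VIII.4) are $O(w^{-2})$. Hence

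$$\langle[H,\psi]q,U\rangle=\mathcal I(q,\psi)+O(w^{-1}).$$

For $\phi$ supported as in (i), we have two ways to estimate $\mathcal I$:

$$|\mathcal I(\xi,\phi)|\le\|\xi H\phi\|+C\|S\phi\|_\infty\|\nabla\xi\|, \tag{VIII.6}$$

$$\mathcal I(\xi,\phi)=\langle\phi,S(\xi g)\rangle,\qquad|S(\xi g)|\le|\xi||HU|+|S\xi||g|+|\nabla\xi||\nabla g|. \tag{VIII.7}$$

The second is the product rule. For the first, move $S^{n-1}$ onto $\xi S\phi$ and use

$$|S^{n-1}(\xi f)-\xi S^{n-1}f|(i)\le C\|f\|_\infty\sum_{j\in B(i,n)}|\nabla\xi|(j).$$

Let $\bar q=(1-\rho(\cdot,W^{R/8})/w)_+\,q$. Then $\|\bar q\|\le1$, $\|\nabla\bar q\|\le C/w$, and $\mathcal I(q,\phi)=\mathcal I(\bar q,\phi)$ for these $\phi$. By (VIII.6),

$$|\mathcal I(q,\psi_*)|\lesssim\ell^{1-m}+w^{-1}. \tag{VIII.8}$$

We claim that

$$|\mathcal I(q,\psi_t)|\lesssim w^{-1}(1+t^{\nu+1-m}). \tag{VIII.9}$$

If $d\ge2m$, then $\nu=m$. Apply (VIII.7) with $\xi=q$, using (VIII.2) and $|q||HU|=w^{-m}q^2$ on $\Omega$. This gives $|\mathcal I(q,\psi_t)|\lesssim t/w$, as required.

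Suppose now that $d<2m$, and put $h=\lceil t^{(2m-d)/(2m-1)}\rceil\le t$. Write $[f]_s$ for the truncation of $f$ to $[-s,s]$. Let $s_0$ be the largest integer power of two not exceeding $w^{-1}\mu(\Omega)^{-1/2}$. For $s=s_0,2s_0,\dots,1/2$, define

$$q_s=[\bar q]_{2s}-[\bar q]_s,\qquad\xi_s=\Pi_h(S)q_s.$$

There are $O(\log w)$ levels, since $\mu(\Omega)\le Cw^{md}$. Each $q_s$ is supported in $X_s=\{|\bar q|>s\}$ and satisfies $|q_s|\le\min(s,|\bar q|)$ and $|\nabla q_s|\le|\nabla\bar q|$. By (VIII.1),

$$\|\xi_s\|\le1,\qquad\|\nabla\xi_s\|\le\frac Cw,\qquad\|S\xi_s\|\le\frac C{hw},\qquad\Big\|\bar q-\sum_s\xi_s\Big\|\le\frac{Ch}w.$$

The last remainder contributes $\lesssim h/(tw)\le w^{-1}$ to $\mathcal I(\bar q,\psi_t)$.

Fix $s$ and let $Y=Z^h\cap X_s^h$. For $i\in Y$, a path of length at most $2h$ inside $B(i,h)$ joins a zero of $\bar q$ to $X_s$. Hence

$$\|\nabla\bar q\|_{B(i,h)}^2\ge s^2/(2h).$$

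A maximal disjoint family of these balls has at most $Ch/(sw)^2$ members, and the doubled balls cover $Y$. Therefore $\mu(Y^{Ct\log w})\lesssim t^dh/(sw)^2$.

The operator $\Pi_h(S)$ is a contraction of range less than $h$, and $|q_s|\le s$. Thus the norm of $\xi_s$ on the support of $H\psi_t^Y$ is $\lesssim(t^dh)^{1/2}/w$. By (VIII.6),

$$|\mathcal I(\xi_s,\psi_t^Y)|\lesssim w^{-1}\big(1+t^{1-m+d/2}h^{1/2}\big).$$

For $\psi_t-\psi_t^Y$, use (VIII.7). Only vertices in $\Omega'\cap(X_s^h\setminus Y)$ contribute, and they are farther than $h$ from $Z$. By (IV.2) and (VIII.2),

$$|\mathcal I(\xi_s,\psi_t-\psi_t^Y)|\lesssim t\Big(w^{-m}+\frac{h^{2-m}}{hw}+\frac{h^{1-m}}w\Big)\le\frac{3th^{1-m}}w.$$

Our choice of $h$ gives $t^{1-m+d/2}h^{1/2}\asymp th^{1-m}\asymp t^{\nu+1-m}$. Summing over $s$ proves (VIII.9).

Finally, choose $\ell\asymp w^{1/\max(\nu,m-1)}$ and sum (VIII.8) and (VIII.9). This proves (VIII.3) with exponent $\min\{1,(m-1)/\nu\}$.

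**Step 4: The exponent $3/2$ for $d=2$ and $m\ge4$.**

Here we use a different cutoff, adapted to $q$. Near $Z$, it will vary only where $q$ is small. If $W=V$, the constant $\psi=R$ works, so assume that $W\ne V$.

We use the sparse cover theorem of Awerbuch and Peleg [17]. Given $J$ balls of radius $t$ in a graph, there is a family of sets, each a union of these balls and of diameter $O(t\log 2J)$, such that every ball lies in one set and every vertex lies in $O(\log 2J)$ sets.

Apply it to the balls $B(x,3w)$, $x\in W$. We obtain sets $Q\subset\Omega'$ with $\mu(Q)\lesssim w^2$ and overlap $\lesssim1$. Put $Q_j=\{i:B(i,jw)\subset Q\}$ and $\zeta=(1-\rho(\cdot,Q_1)/w)_+$.

For $\tau>0$, let $f=[q]_\tau$. Writing vertex values as subscripts, summation by parts gives

$$4\langle Sq,\zeta f\rangle=\sum_{\{i,j\}\in E}(q_i-q_j)\big[(\zeta_i+\zeta_j)(f_i-f_j)+(\zeta_i-\zeta_j)(f_i+f_j)\big].$$

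Since $(q_i-q_j)(f_i-f_j)\ge(f_i-f_j)^2$, it follows that

$$\|\nabla[q]_\tau\|_{Q_1}^2\le\tau\Phi_Q,\qquad\Phi_Q:=C\sum_{i\in Q}\big(|\nabla^2q|+w^{-1}|\nabla q|\big)(i). \tag{VIII.10}$$

Cauchy–Schwarz and (VIII.2) give $\sum_Q\Phi_Q^2\lesssim w^{-2}$.

For $t=1,2,4,\dots,w/2$, set

$$V_t=\{t\le\delta<2t\},\qquad\tau_{Q,t}=36\,t^2\Phi_Q(\log_2w)/w.$$

Call $i\in Q_2\cap V_t$ *bad for $Q$* if $\max_{B(i,1)}|q|>\tau_{Q,t}$. All other vertices of $Q_2$ are *good for $Q$*. If $\Phi_Q=0$, there are no bad vertices.

For a bad vertex $i\in V_t$, a path of length at most $2t$ inside $B(i,2t)\subset Q_1$ joins $Z$ to a vertex where $|q|>\tau_{Q,t}$. This ball contributes at least $\tau_{Q,t}^2/(2t)$ to the left side of (VIII.10) with $\tau=\tau_{Q,t}$.

The bad vertices in $V_t$ are therefore covered by at most $2t\Phi_Q/\tau_{Q,t}$ balls of radius $4t$. Each such ball meets at most $9t$ spheres about any fixed vertex. Summing over $t$, at most $w/2$ spheres about any fixed vertex contain a vertex that is bad for $Q$.

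Let $\Gamma$ be the set of vertices of $W$ that are good for some $Q$. Define $\psi(i)$ to be the least number of vertices of $\Gamma$ on a path from $i$ to $V\setminus W$. Then $\psi$ is supported in $W$. Across an edge it changes by at most one, and it changes only if the edge has an endpoint in $\Gamma$.

Consider a simple path from $B(k,r_0)$ to its first exit from $W$. Cut it successively whenever it reaches distance $w$ from the start $x$ of the current piece. There are at least $\lfloor R/(2w)\rfloor$ complete pieces. Each piece, without its last vertex, meets $w$ spheres about $x$ and lies in $B(x,w)\subset Q_2$ for some $Q$. It thus contains at least $w/2$ vertices of $\Gamma$. Hence $\psi\ge R/8$ on $B(k,r_0)$.

It remains to bound the commutator. From (VIII.5),

$$\langle[S,\psi]f,f'\rangle=\tfrac12\sum_{\{i,j\}\in E}(\psi_i-\psi_j)(f'_if_j-f'_jf_i).$$

The last factor is bounded in absolute value by $|f||\nabla f'|+|f'||\nabla f|$ at either endpoint. Therefore (VIII.4) gives

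$$|\langle[H,\psi]q,U\rangle|\le C\sum_{j=0}^{m-1}\sum_{i\in\Gamma}|\nabla^jq|(i)\,|\nabla^{m-1-j}U|(i).$$

By (VIII.2), the terms with $j\ge2$ contribute $O(w^{-2})$, and the vertices with $\delta\ge w$ contribute $O(w^{1-m})$.

If $i\in V_t$ is good for $Q$, then $q=[q]_{\tau_{Q,t}}$ on $B(i,1)$. A path from $i$ to $Z$ also gives

$$q(i)^2\le2t\|\nabla[q]_{\tau_{Q,t}}\|_{B(i,2t)}^2.$$

Sum over $i$ and $Q$, using (II.1) and (VIII.10). We obtain

$$\|\nabla q\|_{\Gamma\cap V_t}^2\le\sum_Q\tau_{Q,t}\Phi_Q\lesssim t^2w^{-3},\qquad\|q\|_{\Gamma\cap V_t}^2\lesssim t^5w^{-3}.$$

The remaining terms, with $j=0,1$, thus contribute

$$\lesssim w^{-3/2}\sum_t\big(t^{7/2-m}+t^{3-m}\big)\le Cw^{-3/2},$$

because $m\ge4$. This proves (VIII.3) and the proposition. ∎

### D. Proof of Lemma V.2

On a regular graph, $H$ is symmetric. A signal $x$ solves (I.1) exactly when $(1+2\beta)x+Hp=b$ for some $p\in\alpha\,\partial\|\cdot\|_1(Hx)$.

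Take $p=\alpha\operatorname{sign}(Hu)$, with $\operatorname{sign}0=0$. The supports of $p$ and $q$ are disjoint, so $\|p-q\|_\infty\le\alpha$. The measurements

$$b^0=H(p-q),\qquad b^1=(1+2\beta)u+Hp$$

therefore have solutions $0$ and $u$. Both are bounded by $2\alpha$, and they agree on $X^r$. An $r$-local algorithm gives the same output on $X$ for both. The triangle inequality completes the proof. ∎

### E. Proof of Proposition V.3

Write $v^{(k)}$ for the restriction of $v$ to cell $k$.

**Step 1: Rigidity of the junctions.**

Let $x_k,x_k'$ be the two ends of junction $k$. We claim that every $v$ vanishing on $Z$ satisfies

$$\sum_k\|\Lambda^nv^{(k)}\|_2^2+\sum_k|v(x_k)+v(x_k')|^2\le C\|L^nv\|_2^2. \tag{VIII.11}$$

Let $z_{k,s}$ be the midpoint of the path of length $2s$, and let $T_s$ be the Chebyshev polynomial. Inside a path, $I-L/2$ averages the two neighbors. Hence every signal $f$ satisfies

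$$f(x_k)+f(x_k')=2\big(T_s(I-L/2)f\big)(z_{k,s}).$$

Let $\omega_j=(L^jv(x_k)+L^jv(x_k'))_k$, and expand $1/T_s(1-\lambda/2)=\sum_jc_j(s)\lambda^j$. Write $\equiv$ for equality up to a vector of norm at most $C\|L^nv\|_2$. The truncated series inverts $T_s(1-\lambda/2)$ modulo $\lambda^n$, so

$$\sum_{j=0}^{n-1}c_j(s)\omega_{j+l}\equiv2\big(L^lv(z_{k,s})\big)_k\qquad(1\le s\le n,\ 0\le l<n). \tag{VIII.12}$$

The classical expansion

$$T_s(1-\lambda/2)=\sum_{j\ge0}\frac{(-\lambda)^j}{(2j)!}\prod_{i=0}^{j-1}(s^2-i^2)$$

shows that $c_j(s)$ is a polynomial of degree $j$ in $s^2$. Its leading coefficient is the coefficient of $\lambda^j$ in $\sec\sqrt\lambda$, which is positive. By the Vandermonde determinant, the matrix $(c_j(s))_{1\le s\le n,\,0\le j<n}$ is invertible.

For $l=0$, the right side of (VIII.12) vanishes. Thus $\omega_j\equiv0$ for $j<n$, which bounds the second sum in (VIII.11). For $n\le j\le2n$, the relation $\omega_j\equiv0$ holds because $L$ is bounded. Returning to (VIII.12), we get $\|1_ZL^lv\|_2\le C\|L^nv\|_2$ for $l<n$.

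Let $\Xi$ be multiplication by $1_{V\setminus Z}$. The first sum in (VIII.11) is $\|(\Xi L)^nv\|_2^2$, and

$$(\Xi L)^nv=\Xi L^nv-\sum_{l=1}^{n-1}(\Xi L)^{n-l}(1_ZL^lv).$$

This proves (VIII.11).

**Step 2: A solution that persists across the chain.**

Put $\varphi=G_+^{-1}\Lambda^{-2n}(e_{o_0}+e_{o_1})$, so that $\|\Lambda^n\varphi\|_2=1$. Let $\phi$ equal $(-1)^k\varphi$ on cell $k$ and zero on $Z$.

The two neighbors of each midpoint have opposite values under such an alternating extension. Hence $L^j\phi$ is the alternating extension of $\Lambda^j\varphi$ for every $j$.

Let $v$ minimize $\|L^n(\phi-v)\|_2$ among signals vanishing on $Z$ and on cell 0. Then $L^{2n}(\phi-v)=0$ on every other cell. If $v_{\max}$ is the largest value of $|v|$ at a terminal, orthogonality gives

$$\|L^nv\|_2^2=v^TL^{2n}\phi\le2Kv_{\max}/G_+.$$

Within cell $k$, the two terminal values differ by at most $G_-\|\Lambda^nv^{(k)}\|_2$. Follow the terminal values of $(-1)^kv^{(k)}$ from cell 0. By (VIII.11) and Cauchy–Schwarz,

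$$v_{\max}\le C(1+G_-)\sqrt K\,\|L^nv\|_2.$$

If $c$ is small enough, the assumption on $K$ now gives $\|L^nv\|_2\le\sqrt K/4$.

Translation by two cells is an automorphism that fixes $\phi$. Let $\bar v$ be the average of the translates of $v$ by $0,2,\dots,K/4-2$ cells, and put $q=\phi-\bar v$. Then $q$ vanishes on $Z$, and $L^{2n}q=0$ on all cells with $K/4\le k<K$.

Let $X$ be the union of the cells with $K/2\le k<3K/4$. Then

$$\|1_XL^nq\|_2\ge\sqrt K/2-\sqrt K/4=\sqrt K/4.$$

The averaging also gives a bound in every cell:

$$\|\Lambda^n\bar v^{(k)}\|_2\le\frac8K\sum_j\|\Lambda^nv^{(j)}\|_2\le C.$$

Since $\|\Lambda^{-1}\|_2\le\operatorname{tr}\Lambda^{-1}\le M\mathcal R$, we conclude that

$$\|q\|_\infty\le C\max_i\Lambda^{-2n}(i,i)^{1/2}\le C(M\mathcal R)^n/\sqrt M.$$

**Step 3: The two measurements.**

Lift $q$ and $X$ to the regular graph, and rescale $q$ to have maximum norm $\alpha$. Set $u=-Hq/(1+2\beta)$. Let $\hat q$ be $q$ with its values on the cells $0\le k<K/4$ replaced by zero. Then $\hat q\,Hu=0$ everywhere.

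A path from those cells to $X$ crosses $K/4$ other cells, using at least $\rho_F(o_0,o_1)+2$ steps for each. Thus $H\hat q=Hq$ on $X^r$, and Lemma V.2 applies to $\hat q,u$. Finally,

$$\|1_Xu\|_2\ge c\sqrt{KM}\,(M\mathcal R)^{-n},\qquad N\le CKM.$$

These bounds give the result. ∎

### F. Proof of Theorem V.1

Use the cores in Table I. In case (c), define $w^2=\ell^{d'}h$, so that $w\asymp\ell^\nu$.

*Growth.* The degrees of the chain are at most $9n$. Folding every core onto $F$, and every junction onto its terminal, does not increase distances. A ball of radius $t$ therefore meets each core within a radius-$t$ ball of $F$.

In cases (a) and (b), it meets $O(t+1)$ cores, giving growth exponents 2 and 3. In case (c), it meets $O(1+t/\ell)$ cores, each in $O(\min(t+1,\ell)^{d'})$ vertices. The regular lift thus belongs to $\mathfrak G(d,D_0(n))$.

*Resistance.* The entry $\Lambda^{-1}(i,i)$ is the effective resistance from $i$ to $Z$. Resistances in a torus of dimension at least two are at most logarithmic in its side length. The three cases give, respectively,

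$$M\asymp w,\ \mathcal R\lesssim w;\qquad M\asymp w^2,\ \mathcal R\lesssim1;\qquad M\asymp\ell^{d'},\ \mathcal R\lesssim h.$$

In every case, $M\mathcal R\lesssim w^2$.

*A lower bound for $G_+$.* Let $\chi$ equal one on the core and decrease linearly to zero at the midpoints. Then $\Lambda\chi=\kappa_0(e_{o_0}+e_{o_1})$, where $\kappa_0=\sum_{s=1}^n1/s$. Jensen's inequality gives

$$\kappa_0G_+=\|\Lambda^{1-n}\chi\|_2\ge\|\chi\|_2\Big(\frac{\chi^T\Lambda^{-1}\chi}{\|\chi\|_2^2}\Big)^{n-1}.$$

We have $\chi^T\Lambda^{-1}\chi\ge(\chi^Tf)^2/(f^T\Lambda f)\ge cMw^2$ for the following choices of $f$:

- In (a), take the distance to the terminal on the core, and zero elsewhere.
- In (b), take $f=\chi$.
- In (c), take the distance to the nearer terminal, truncated at $h$, on the core, and zero elsewhere.

Therefore

$$G_+\ge cM^{1/2}w^{m-2}. \tag{VIII.13}$$

*An upper bound for $G_-$.* In (a) and (b), $G_-=0$. We show that in (c),

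$$G_-^2\lesssim h^{2m-3}. \tag{VIII.14}$$

Put $\sigma=e_{o_0}-e_{o_1}$. Then $G_-^2$ is the coefficient of $(-z)^{m-1}$ in $\sigma^T(\Lambda+z)^{-1}\sigma$.

Call a power series in $z$ *tame* if its $j$th coefficient has magnitude $\lesssim h^{2j}$ for $0\le j<m$. Sums and products of tame series are tame. So is the reciprocal of a tame series whose constant term is at least one.

Let $L_{\mathbb T}$ be the torus Laplacian, and let $a_0,a_1$ be the two attachment vertices. On the torus, put $f=(L_{\mathbb T}+z)^{-1}(e_{a_0}-e_{a_1})$. It is odd under the translation exchanging $a_0$ and $a_1$. By Fourier expansion, the $j$th coefficient of $f_0:=f(a_0)$ has magnitude at most

$$C\ell^{-d'}\sum_{\xi\in\mathbb Z^{d'},\ 0<\|\xi\|_\infty\le\ell}(\ell/|\xi|)^{2j+2}\lesssim\max(1,\ell^{2j+2-d'})\le h^{2j+1}\qquad(j<m).$$

The last inequality holds because $(2j+2-d')/(2j+1)$ increases with $j$.

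Extend $f$ along the path from $a_0$ to $o_0$ by the recurrence

$$f_{i+1}-f_i=1+z\sum_{l=1}^if_l\qquad(0\le i\le h).$$

Here $f_h$ is the terminal value and $f_{h+1}$ is auxiliary. Use the opposite values on the other path. Induction on the coefficient index shows that $f_i/h$ and $f_{i+1}-f_i$ are tame, uniformly in $i$. Moreover, $f_h(0)\ge h$. Hence

$$\mathcal N=(f_{h+1}-f_h)/f_h$$

has $\mathcal N(0)\ge0$, and $h\mathcal N$ is tame.

Extend $f$ over the halves of the junction paths by solving $(\Lambda+z)f=0$ there. The total current from $o_0$ into these paths is $\kappa(z)f_h$. The function $\kappa$ depends only on $n$, is analytic at zero, and satisfies $\kappa(0)=\kappa_0\ge1$. By construction,

$$(\Lambda+z)f=(\kappa+\mathcal N)f_h\,\sigma,\qquad\text{so}\qquad\sigma^T(\Lambda+z)^{-1}\sigma=\frac2{\kappa+\mathcal N}.$$

The denominator has constant term at least one. Its nonconstant part is $h^{-1}$ times a tame series. Expanding the reciprocal shows that its coefficient of $z^{m-1}$ has magnitude $\lesssim h^{-1}h^{2m-2}$. This proves (VIII.14).

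*Conclusion.* By (VIII.13) and (VIII.14), Proposition V.3 permits

$$K\gtrsim w^{m-3/2}\ \text{in (a)},\qquad K\gtrsim w^{m-1}\ \text{in (b)},\qquad K\gtrsim\frac{w^m}{(Mh^{2m-1})^{1/2}}\asymp\Big(\frac w\ell\Big)^m\ \text{in (c)}.$$

These quantities tend to infinity polynomially. In (c), the terminals are at distance at least $\ell$. Thus, in every case,

$$K\big(\rho_F(o_0,o_1)+2\big)\gtrsim w^{m-\theta}.$$

Given a large $r$, we can therefore satisfy both hypotheses of Proposition V.3 with a core for which $w^{m-\theta}\lesssim r$. The resulting error is at least $c(M\mathcal R)^{-n}\gtrsim w^{-m}\gtrsim r^{-\gamma}$. ∎

### G. Proof of Theorem VI.1

For a generator $\sigma$, let $\partial_\sigma f(i)=f(i+\sigma)-f(i)$. These operators commute, and $S$ is a constant multiple of $\sum_\sigma\partial_{-\sigma}\partial_\sigma$. Thus $H$ is a linear combination of products of $m$ differences.

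Fourier expansion gives $\|\partial^jf\|\le C\|S^{j/2}f\|$ for any product $\partial^j$ of $j\le m$ differences. The proof of Lemma II.1 applies to these products. In the setting of Appendix C, Step 1, now with $\theta=m-1$, we get $\|\partial^jq\|_{\Omega'}\le Cw^{-j}$.

Start with the function $(r_0+R/2-\rho(k,\cdot))_+$. For each generator, apply the average

$$f\mapsto w^{-1}\sum_{s=0}^{w-1}f(\cdot+s\sigma)$$

$m$ times, and call the result $\psi$. It is nonnegative, is supported in $W^{Cw}$, and is at least $R/8$ on $B(k,r_0)$.

Composing one such average with $\partial_\sigma$ gives $(f(\cdot+w\sigma)-f)/w$. Hence $\|\partial^j\psi\|_\infty\le Cw^{1-j}$ for $1\le j\le m$. The discrete product rule yields

$$\|[H,\psi]q\|\le C\sum_{j=1}^mw^{1-j}w^{-(m-j)}\le Cw^{1-m}.$$

This is (VIII.3) with $\theta=m-1$. Appendix B then gives the exponent $m=2n$.

For the lower bound, let $N=8r$ and $q(i)=\alpha(i/N)^m$ for $0\le i<N$. On $n\le i<N-n$, the signal $Hq$ equals the constant $(-1/4)^nm!\,\alpha N^{-m}$. Let $u$ be $-(1+2\beta)^{-1}$ times this constant on the whole cycle. Then $Hu=0$. Lemma V.2 applies with $X=\{i:r+n\le i<N-r-n\}$, which contains at least half the vertices. ∎
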